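# On the Sets Described by Reverse Cone-Convex Inclusions, with an Application to Robust Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which subsets of $\mathbb R^n$ have the form $\{x: F(x)\subseteq K\}$, where $K\subseteq\mathbb R^p$ is a closed convex cone and $F$ is a $K$-convex map on $\mathbb R^n$ with finite scalarizations. No auxiliary variables are allowed. For set-valued maps we determine these sets for every cone. In particular, all closed sets occur if and only if $K$ is not polyhedral, so $p=3$ always suffices. For single-valued maps, even a two-point set requires $p\ge n+2$. If $K$ is a symmetric cone, single-valued maps describe all closed sets if and only if the normalized extreme rays of $K$ form a set of dimension at least $n$, and the Sierpiński carpet is a test set. As an application, a reverse convex $2\times2$ matrix inequality with one uncertain real parameter can have a robust solution set for which every finite deterministic system of the same type needs a block of order at least $n+1$.

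**Keywords** Set containment · Reverse convex sets · Convexity of set-valued maps · Symmetric cones · Borsuk–Ulam theorem

**Mathematics Subject Classification** 54C60 · 52A20 · 90C26 · 17C20

## 1 Introduction

The containment of a convex set in a reverse convex set was characterized in dual terms by Mangasarian [1] and Jeyakumar [2], and later for cone-convex systems in [3,4]. Sissarat, Wangkeeree and Lee [5] passed to set-valued data in order to accommodate uncertainty. As the set-valued analogue of a reverse convex set they proposed the container

$$B(F,K):=\{x\in\mathbb R^n: F(x)\subseteq K\},$$

where $F$ is $K$-convex, and they gave a dual criterion for a convex feasible set to lie in it [5, Theorem 3]. The scope of that criterion depends on a question which, to our knowledge, has not been considered: *which sets are containers, and does set-valuedness produce new ones?*

The aim of this paper is to answer this question. We prove three results.

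- **Set-valued maps** (Theorem 1). If $K$ is not polyhedral, every closed set is a container, and $F$ can be taken Lipschitz with compact convex values. If $K$ is polyhedral with $N$ facets and nonempty interior, the containers are exactly the complements of unions of $N$ open convex sets. Polyhedral cones with empty interior add affine equations.
- **Single-valued maps, arbitrary cones** (Theorem 2). The points that violate a containment and the multipliers that violate its dual criterion form homotopy equivalent sets. Hence, for a nonempty compact set whose complement is not homotopy equivalent to the sphere $S^{n-1}$, the least possible $p$ is exactly $n+2$.
- **Single-valued maps, symmetric cones** (Theorem 3). All closed subsets of $\mathbb R^n$ occur if and only if $d(K)\ge n$, where $d(K)$ is the dimension of the set of normalized extreme rays. Since $d$ of a product is the maximum over its factors, no finite number of small matrix or second-order cone blocks can replace one large block.

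The closest earlier results concern existence. Asplund [6] observed that $\|x\|^2-\operatorname{dist}(x,B)^2$ is convex, and Thach [7] showed that arbitrary closed sets are projections of differences of convex sets; see also [8] for a measure of nonconvexity of such representations. Our single-valued upper bounds are conic forms of Asplund's observation. What is new is the set-valued classification and the matching lower bounds. Reverse cone-convex constraints also occur in DC conic programming [9,10], where the emphasis is on decompositions and algorithms.

The proof of Theorem 2 follows the pattern of Dowker's duality [11]. Agrachev and Lerario [12] used the same incidence set of points and multipliers for quadratic inequalities, and a different homological Farkas lemma, for linear subspaces, is given in [13]. Theorem 3 may be compared with the block-size bounds of Fawzi [14] and Averkov [15]. Those concern lifted *linear* matrix inequalities and use Ramsey-type arguments. Here the data range over all matrix-convex maps, lifting is excluded, and the obstruction is topological.

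Section 2 fixes notation and collects facts on symmetric cones. Sections 3 and 4 treat set-valued and single-valued maps, respectively. Section 5 contains the application, and Sect. 6 concludes.

## 2 Notations and Preliminaries

### 2.1 Cones and Set-Valued Maps

Throughout, $n\ge1$ and $K\subseteq\mathbb R^p$ is a closed convex cone. We write $K^+$ for its dual cone, $\operatorname{ri}K$ for its relative interior and $K^\perp$ for the orthogonal complement of its span. A map $F:\mathbb R^n\rightrightarrows\mathbb R^p$ is *$K$-convex* if

$$tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+K\qquad(x_1,x_2\in\mathbb R^n,\ t\in[0,1]).$$

For $\lambda\in K^+$ put $\varphi_{\lambda\circ F}(x):=\inf\{\langle\lambda,y\rangle:y\in F(x)\}$.

**Definition 1** The map $F$ is *admissible* if it is $K$-convex and $\varphi_{\lambda\circ F}$ is finite on $\mathbb R^n$ for every $\lambda\in K^+$. In that case $B(F,K)$ is called a *$K$-container*.

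For admissible $F$, each $\varphi_{\lambda\circ F}$ is finite and convex, hence continuous. So these are exactly the maps allowed in [5, Theorem 3]. Moreover, the set

$$B(F,K)=\{x:\varphi_{\lambda\circ F}(x)\ge0\ \text{ for all }\lambda\in K^+\}$$

is closed. For a single-valued map $f:\mathbb R^n\to\mathbb R^p$ we write $f_\lambda:=\langle\lambda,f(\cdot)\rangle$ and $B(f,K)=f^{-1}(K)$. Every single-valued $K$-convex map is admissible.

We use the following two classical results.

**Lemma 1** [16] *A compact convex set of dimension at least two is a polytope if all of its two-dimensional sections through a fixed relative interior point are polygons.*

**Lemma 2** [Borsuk–Ulam; see 17] *A continuous map from the boundary of a cube centered at $0\in\mathbb R^n$ into $\mathbb R^{n-1}$ takes equal values at some pair of points $u,-u$.*

### 2.2 Symmetric Cones

A *symmetric cone* is the cone of squares $K$ of a Euclidean Jordan algebra $(V,\circ)$. We denote the unit by $e$ and use the inner product $\langle y,z\rangle=\operatorname{tr}(y\circ z)$. The reader may think of symmetric matrices with $y\circ z=(yz+zy)/2$, where idempotents are orthogonal projections. The following facts are standard; see [18, Chaps. III–IV] and, for faces, [19].

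**(J1)** The primitive idempotents are the idempotents of trace one. They have norm one and form a compact set $\mathcal I$. Each $y$ has a spectral decomposition $y=\sum_i\theta_ic_i$ with pairwise orthogonal $c_i\in\mathcal I$ summing to $e$. The eigenvalues $\theta_i$ depend continuously on $y$, and $y\in K$ if and only if all $\theta_i\ge0$. The *rank* of $y$ is the number of nonzero $\theta_i$, and its *support* is the sum of the corresponding $c_i$. We have $K^+=K$ and $\|y\circ z\|\le\|y\|\|z\|$. For $y,z\in K$, $\langle y,z\rangle=0$ if and only if $y\circ z=0$.

**(J2)** For an idempotent $c$, $V$ is the orthogonal sum of the spaces $V(c,t):=\{y:c\circ y=ty\}$, $t=0,\frac12,1$. Squares of elements of $V(c,\frac12)$ lie in $V(c,0)+V(c,1)$. The space $V(c,1)$ is a Euclidean Jordan algebra with unit $c$, cone $K\cap V(c,1)$ and primitive idempotents $\mathcal I\cap V(c,1)$. It equals $\mathbb Rc$ if $c\in\mathcal I$. The cones $K\cap V(c,1)$ are the faces of $K$, and the smallest face containing $y\in K$ is the one given by the support of $y$.

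**(J3)** Let $P(b)y:=2b\circ(b\circ y)-b^2\circ y$. If $b$ is invertible, then $P(b)$ is a linear automorphism of $K$. If $c$ is an idempotent, then $P(c)$ is the orthogonal projection onto $V(c,1)$.

Define

$$d(K):=\max_{w\in\mathcal I}\dim V(w,\tfrac12).$$

This is the dimension of $\mathcal I$, the set of unit generators of extreme rays. Its values are as follows, and for a product it is the maximum over the factors.

| Cone | $d(K)$ |
|---|---|
| $\mathbb R^p_+$ | $0$ |
| second-order cone in $\mathbb R^p$, $p\ge2$ | $p-2$ |
| real, complex, quaternionic positive semidefinite $k\times k$ matrices | $k-1$, $2(k-1)$, $4(k-1)$ |
| exceptional cone | $16$ |

For completeness we prove three elementary consequences.

**Lemma 3**

(i) *If $b\in V$ and $y\in K$, then $P(b)y\in K$ and $\operatorname{rank}P(b)y\le\operatorname{rank}y$.*

(ii) *If $c$ is an idempotent and $\lambda\in\mathcal I$, there is an idempotent $c'$ with $c,\lambda\in V(c',1)$ and $c'-c\in\mathcal I\cup\{0\}$.*

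(iii) *For $w\in\mathcal I$, the orthogonal projection $\Pi_w$ onto $V(w,\frac12)$ is injective on $\{\mu\in\mathcal I:\|\mu-w\|<\frac12\}$.*

*Proof* (i) By (J2), the rank of $y$ is the length of a longest chain of nonzero faces in the smallest face containing $y$. Hence automorphisms of $K$ preserve it. The claim follows because invertible elements are dense and the rank is lower semicontinuous.

(ii) Let $c'$ be the support of $c+\lambda$. Both summands lie in the face $K\cap V(c',1)$, so $c'-c$ is an idempotent. Let $b$ be the inverse square root of $c+\lambda$ in $V(c',1)$. Then $c'=P(b)c+P(b)\lambda$. By (i), $P(b)\lambda=t\mu$ with $t\ge0$ and $\mu\in\mathcal I\cap V(c',1)$. Therefore

$$\operatorname{tr}c\ \ge\ \operatorname{rank}P(b)c=\operatorname{rank}(c'-t\mu)\ \ge\ \operatorname{tr}c'-1.$$

(iii) Let $\mu,\mu'$ be in this set, and suppose that $\xi:=\mu-\mu'$ satisfies $\Pi_w\xi=0$. Then $\|2w\circ\xi-\xi\|=\|\xi\|$. Since $(\mu+\mu')\circ\xi=\xi$, we get

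$$\|\xi\|=\|(2w-\mu-\mu')\circ\xi\|\le\|2w-\mu-\mu'\|\,\|\xi\|.$$

The first factor on the right is less than one, so $\xi=0$. □

## 3 Containers Described by Set-Valued Maps

Call a finite or countable family $(y_i)_{i\in I}$ in $K\setminus\operatorname{ri}K$ *separated* if it is bounded and, for each $i$, the closure of $\{y_i+y_j:j\ne i\}$ lies in $\operatorname{ri}K$. Each member of such a family allows us to remove one open convex set.

**Proposition 1** *Let $(y_i)_{i\in I}$ be separated, and let $U_i\subseteq\mathbb R^n$, $i\in I$, be open convex sets. Then there is an admissible map $F$, Lipschitz for the Hausdorff distance and with compact convex values in $\operatorname{span}K$, such that*

$$B(F,K)=\mathbb R^n\setminus\bigcup_{i\in I}U_i .$$

*Proof* Fix $z\in\operatorname{ri}K$. Choose $\delta_i\in\,]0,1]$ with $y_i+y_j-\delta_iz\in K$ for all $j\ne i$, and put

$$R_i:=\operatorname{conv}\{0,\ y_i-\delta_iz\},\qquad Q_i:=\operatorname{cl}\operatorname{conv}\big(\{\delta_iz\}\cup\{y_j:j\ne i\}\big).$$

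These sets are compact, convex and uniformly bounded. Checking generators gives

$$Q_i\subseteq K,\qquad R_i+Q_i\subseteq K.\tag{1}$$

Let $h_i\ge0$ be a Lipschitz convex function with $U_i=\{h_i<1\}$. One may take the gauge of $U_i$ with respect to one of its points, or $h_i\equiv1$ if $U_i=\emptyset$. Choose $\epsilon_i>0$ with $\sum_i\epsilon_i(1+h_i(0)+\operatorname{Lip}h_i)<\infty$, and define

$$F(x):=\Big\{\sum_{i\in I}\epsilon_i\big(r_i+h_i(x)q_i\big):\ r_i\in R_i,\ q_i\in Q_i\Big\}.$$

Each value is a continuous affine image of the compact convex set $\prod_i(R_i\times Q_i)$, and $F$ is Lipschitz. For $\alpha,\beta\ge0$ we have $\alpha Q_i+\beta Q_i=(\alpha+\beta)Q_i\subseteq\alpha Q_i+K$. Together with the convexity of $h_i$ and $R_i$, this shows that $F$ is $K$-convex.

If $x\notin\bigcup_iU_i$, then $h_i(x)\ge1$ for all $i$. By (1),

$$R_i+h_i(x)Q_i=R_i+Q_i+(h_i(x)-1)Q_i\subseteq K,$$

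so $F(x)\subseteq K$.

If $x\in U_j$, select $r_j=y_j-\delta_jz$ and $q_j=\delta_jz$, and select $r_i=0$ and $q_i=y_j$ for $i\ne j$. The resulting point of $F(x)$ is

$$\alpha y_j-\epsilon_j\delta_j(1-h_j(x))z\qquad\text{with }\alpha>0.$$

It is not in $K$, since otherwise $y_j\in\operatorname{ri}K$. □

**Theorem 1** [Classification of containers]

(i) *If $K$ is not polyhedral, the $K$-containers are exactly the closed subsets of $\mathbb R^n$.*

(ii) *If $K$ is polyhedral with $N$ facets, they are exactly the sets*
$$\{x:a(x)=0\}\setminus(U_1\cup\dots\cup U_N),\tag{2}$$
*where $a:\mathbb R^n\to K^\perp$ is affine and the $U_i$ are open convex sets, possibly empty.*

*In both cases every container is described by a Lipschitz map with compact convex values.*

*Proof* (i) The cone $K\cap(K\cap-K)^\perp$ is pointed and not polyhedral, so it has a compact base that is not a polytope. By Lemma 1, this base has a two-dimensional section $D$ that is not a polygon. Put $L:=\operatorname{span}D$ and $K':=K\cap L=\operatorname{cone}D$. A $K'$-convex map with values in $L$ is $K$-convex and has the same container for both cones. Every open set is a countable union of open balls. So by Proposition 1 it suffices to find an infinite separated family in $K'$.

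Take distinct extreme points $y_i$ of $D$ converging to a boundary point $y_\infty$. Call two distinct boundary points *adjacent* if the segment between them lies in the relative boundary of $D$. Since $D$ is planar, each boundary point is adjacent to at most two extreme points. After passing to a subsequence, the points $y_1,y_2,\dots,y_\infty$ are distinct and pairwise nonadjacent. Then for each $i$ the compact set $\{y_i+y_j: j\ne i,\ j\le\infty\}$ lies in $\operatorname{ri}K'$, as required.

(ii) Choose a point in the relative interior of each facet. These $N$ points form a separated family. Adding $a$ to the map given by Proposition 1 produces the container (2).

Conversely, let $F$ be admissible. If $B(F,K)=\emptyset$, then $N\ge1$ or $K^\perp\ne\{0\}$, and the empty set has the form (2). Assume that $B(F,K)\ne\emptyset$. For $\nu\in K^\perp$, the convex function $\varphi_{\nu\circ F}+\varphi_{(-\nu)\circ F}$ is nonpositive on $\mathbb R^n$, hence constant. It vanishes on $B(F,K)$, so it is zero. Thus $\langle\nu,\cdot\rangle$ is constant on each $F(x)$, and $\varphi_{\nu\circ F}$ is affine.

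Consequently, the projection of $F(x)$ onto $K^\perp$ is a single point $a(x)$, and $a$ is affine. If $\lambda_1,\dots,\lambda_N\in K^+$ define the facets, then (2) holds with $U_i:=\{\varphi_{\lambda_i\circ F}<0\}$. □

The set $\{x:x_1\in\mathbb Z\}$ is never of the form (2). So all closed sets are $K$-containers if and only if $K$ is not polyhedral, and the least dimension in which this happens is $p=3$.

## 4 Containers Described by Single-Valued Maps

### 4.1 Arbitrary Cones

**Theorem 2** [Homotopy form of the containment criterion] *Let $f:\mathbb R^n\to\mathbb R^p$ be $K$-convex, let $A\subseteq\mathbb R^n$ be nonempty and convex, and let $M$ be $K^+$ or $\operatorname{ri}K^+$. Then the sets*

$$X:=A\setminus B(f,K)\quad\text{and}\quad D:=\{\lambda\in M:\inf\nolimits_Af_\lambda<0\}$$

*are homotopy equivalent.*

*Proof* For $\lambda\in D$ and $x\in X$, put

$$X_\lambda:=\{x'\in A:f_\lambda(x')<0\},\qquad D_x:=\{\lambda'\in M:f_{\lambda'}(x)<0\}.$$

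These sets are nonempty and convex. They form open covers of $X$ and $D$, respectively. Partitions of unity therefore give continuous maps $\alpha:X\to D$ and $\beta:D\to X$ with $\alpha(x)\in D_x$ and $\beta(\lambda)\in X_\lambda$.

Both $x$ and $\beta(\alpha(x))$ lie in $X_{\alpha(x)}$. Both $\lambda$ and $\alpha(\beta(\lambda))$ lie in $D_{\beta(\lambda)}$. Hence straight-line homotopies join $\beta\alpha$ and $\alpha\beta$ to the identities. □

*Remark* Let $A=\{x:G(x)\cap-S\ne\emptyset\}$ be nonempty and as in [5, Theorem 3], with characteristic cone $C(G,S)$. By [5, Proposition 2] and Fenchel duality, $D$ consists of the $\lambda\in M$ with

$$(0,0)\notin\operatorname{epi}f_\lambda^*+\operatorname{cl}C(G,S).$$

For single-valued $f$ and $M=K^+$, the criterion in [5] says that $X$ is empty if and only if $D$ is empty. Theorem 2 identifies their homotopy types.

**Corollary 1** *Let $B\subseteq\mathbb R^n$ be nonempty and compact, and suppose that $\mathbb R^n\setminus B$ is not homotopy equivalent to $S^{n-1}$. The least $p$ for which $B=B(f,K)$, with a closed convex cone $K\subseteq\mathbb R^p$ and a single-valued $K$-convex map $f$, is $n+2$. This applies in particular to every two-point set.*

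*Proof* The function

$$\psi_B(x):=\|x\|^2-\operatorname{dist}(x,B)^2=\sup_{b\in B}\big(2\langle x,b\rangle-\|b\|^2\big)\tag{3}$$

is convex [6]. So $f(x):=(1,x,\psi_B(x))$ and $K:=\{(s,u,t):s,t\ge0,\ st\ge\|u\|^2\}$ describe $B$ with $p=n+2$.

Now suppose that $B=B(f,K)$ with $p\le n+1$. Put

$$M:=\operatorname{ri}K^+,\qquad E:=\operatorname{span}K^+,\qquad C:=\{\lambda\in K^+:f_\lambda\ge0\text{ on }\mathbb R^n\}.$$

Then $C$ is a closed convex cone. By Theorem 2, $D:=M\setminus C$ is homotopy equivalent to $\mathbb R^n\setminus B$. A large sphere surrounding $B$ shows that the reduced homology group $\widetilde H_{n-1}(D)$ is nonzero.

Assume first that $C=\{0\}$. If $0\notin M$, then $D=M$ is convex, which is impossible. If $0\in M$, then $K^+=E$ and every $f_\lambda$, $\lambda\in E$, is affine. So $B$ is a compact affine subspace, that is, a point. This is excluded by the hypothesis.

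Hence there is $\lambda_0\in C\setminus\{0\}$. Let $\pi$ be the orthogonal projection of $E$ onto $E\cap\lambda_0^\perp$, a space of dimension $m\le n$. Since $C+\mathbb R_+\lambda_0\subseteq C$, the fibers of $\pi|_D$ are intervals. As $D$ is open in $E$, a partition of unity gives a continuous section of $\pi|_D$. A straight-line homotopy along the fibers then shows that $D$ is homotopy equivalent to $\pi(D)$.

The set $\pi(D)$ is open and invariant under positive scaling. So it is either the whole space or homotopy equivalent to an open subset of $S^{m-1}$. Its group $\widetilde H_{n-1}$ can be nonzero only if $m=n$ and this subset is all of $S^{n-1}$. This contradicts the hypothesis on $B$. □

*Remark* Theorem 2 is false for set-valued maps. Otherwise the argument above would apply to a two-point set in $\mathbb R^n$, $n\ge2$, and the second-order cone in $\mathbb R^3$, contradicting Theorem 1.

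### 4.2 Symmetric Cones

Corollary 1 bounds only the total dimension of $K$, so it says nothing about long products of small cones. For these we need a more demanding set.

Divide $[0,1]^n$ into $3^n$ equal closed cubes, retain all but the central one, and repeat in each retained cube. The points that survive every stage form the *Sierpiński carpet* $\Sigma_n$. For $n=1$ this is the Cantor set.

A boundary point of a retained cube lies on the boundary of one of its retained subcubes, so it belongs to $\Sigma_n$. Therefore, if a retained cube has center $a$ and side $6r$, then

$$a\notin\Sigma_n,\qquad a+u,\ a+3u\in\Sigma_n\quad\text{whenever }\|u\|_\infty=r.\tag{4}$$

**Theorem 3** [Threshold for symmetric cones] *For a symmetric cone $K\subseteq V$, the following statements are equivalent:*

(i) *Every closed subset of $\mathbb R^n$ equals $B(f,K)$ for some $K$-convex $f:\mathbb R^n\to V$;*

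(ii) *$\Sigma_n=B(f,K)$ for some $K$-convex $f:\mathbb R^n\to V$;*

(iii) *$d(K)\ge n$.*

*Proof* [(i)⇒(ii)] This is immediate.

[(iii)⇒(i)] Choose $w\in\mathcal I$ and a linear isometry $J:\mathbb R^n\to V(w,\frac12)$, and put $c:=e-w$. For $\xi\in V(w,\frac12)$, (J2) gives $P(\xi)c=\xi^2\circ w=\frac12\|\xi\|^2w$. Hence

$$b(\xi):=P(e+\xi)c=c+\xi+\tfrac12\|\xi\|^2w .$$

By Lemma 3(i), $b(\xi)$ lies in $K$ and does not have full rank. So $\langle\mu,b(\xi)\rangle=0$ for some $\mu\in\mathcal I$. If $\langle\mu,w\rangle=0$, then $\mu\in V(c,1)$ and $\langle\mu,b(\xi)\rangle=1$, which is false. Thus $\langle\mu,w\rangle>0$, and $b(\xi)+tw\in K$ if and only if $t\ge0$.

For a nonempty closed set $B$ and $\psi_B$ as in (3), the map

$$f(x):=c+\sqrt2\,Jx+\psi_B(x)w=b(\sqrt2\,Jx)-\operatorname{dist}(x,B)^2w$$

is $K$-convex and describes $B$. For $B=\emptyset$, take $f\equiv-e$.

[(ii)⇒(iii)] Suppose that $\Sigma_n=B(f,K)$ and $d(K)\le n-1$. Since $K^+$ spans $V$, the map $f$ is continuous.

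*Step 1: localization.* Let $\bar x$ maximize $\operatorname{rank}f(x)$ over $\Sigma_n$. Put $\bar y:=f(\bar x)$, and let $\rho$ and $c$ be its rank and support. Choose $\tau>0$ with $\bar y-\tau c\in K$, and put $\eta:=\tau/25$. Take a retained cube $Q\ni\bar x$ so small that

$$\|f(x)-\bar y\|\le\eta\qquad(x\in Q).$$

Let $a$ be its center and $6r$ its side. By (4), $f(a)\notin K$, so there is $\lambda\in\mathcal I$ with

$$\langle\lambda,f(a)\rangle<0.\tag{5}$$

*Step 2: compression to corank one.* Apply Lemma 3(ii) to $c$ and $\lambda$, and put

$$w:=c'-c,\qquad V':=V(c',1),\qquad K':=K\cap V'.$$

If $w=0$, then $\langle\lambda,c\rangle=1$ and $\langle\lambda,f(a)\rangle\ge\tau-\eta>0$, contrary to (5). So $w\in\mathcal I$ and $\operatorname{tr}c'=\rho+1$.

The map $g:=P(c')f$ is $K'$-convex. Since $\bar y,\lambda\in V'$, we have

$$\|g(x)-\bar y\|\le\eta\quad(x\in Q),\qquad\langle\lambda,g(a)\rangle<0.\tag{6}$$

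*Claim.* Suppose that $y\in V'$, $\|y-\bar y\|\le3\eta$, and $y\circ\mu=0$ for some $\mu\in\mathcal I\cap V'$. Then

$$\|\mu-w\|<\tfrac12,\qquad y\in K',\qquad K'\cap y^\perp=\mathbb R_+\mu .$$

To see this, let $\nu\in\mathcal I\cap V'$ satisfy $\langle\nu,y\rangle\le0$. Then

$$\tfrac\tau2\|\nu-w\|^2=\tau\big(1-\langle\nu,w\rangle\big)=\tau\langle\nu,c\rangle\le\langle\nu,\bar y\rangle\le3\eta,$$

so $\|\nu-w\|<\frac12$. In particular this holds for $\nu=\mu$.

Orthogonal elements of $\mathcal I$ are at distance $\sqrt2$, so no such $\nu$ is orthogonal to $\mu$. Now $y\in V(c'-\mu,1)$, and it follows that all eigenvalues of $y$ in this subalgebra are positive. Hence $y\in K'$. Moreover, any $z\in K'\cap y^\perp$ is orthogonal to $c'-\mu$, so it lies in $V(\mu,1)=\mathbb R\mu$ by (J1). This proves the claim.

*Step 3: an antipodal coincidence.* Let $x\in\Sigma_n\cap Q$. By Lemma 3(i) and the choice of $\bar x$, the element $g(x)\in K'$ has rank at most $\rho$. So there is $\mu(x)\in\mathcal I\cap V'$ with $g(x)\circ\mu(x)=0$. By the claim, $\mu(x)$ is unique and $\|\mu(x)-w\|<\frac12$. The map $\mu(\cdot)$ has a closed graph and takes values in a compact set, so it is continuous.

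By (4), the map $u\mapsto\Pi_w\mu(a+u)$ is defined on $\{\|u\|_\infty=r\}$. Its values lie in a space of dimension at most $n-1$. Lemmas 2 and 3(iii) give a point $u$ with $\|u\|_\infty=r$ and

$$\mu(a+u)=\mu(a-u)=:\mu .$$

*Step 4: extrapolation to the outer cube.* Write $y_t:=g(a+tu)$ for $t\in[-3,3]$, and put $z:=2y_1-y_{-1}$. Then $z\circ\mu=0$ and $\|z-\bar y\|\le3\eta$. By the claim, $z\in K'$ and $K'\cap z^\perp=\mathbb R_+\mu$.

Since $a+u$ is the midpoint of $a-u$ and $a+3u$, $K'$-convexity gives $y_3-z\in K'$. By (4), $\mu(a+3u)$ is defined, and

$$0=\langle\mu(a+3u),y_3\rangle\ge\langle\mu(a+3u),z\rangle\ge0 .$$

Therefore $\mu(a+3u)=\mu$.

*Step 5: interpolation to the center.* The convex function $t\mapsto\langle\mu,y_t\rangle$ vanishes at $-1$, $1$ and $3$. Hence it also vanishes at $0$. By $K'$-convexity, the element

$$k:=\tfrac12(y_1+y_{-1})-y_0$$

belongs to $K'$, and we have just shown that it is orthogonal to $\mu$. So $k\circ\mu=0$ by (J1), and consequently $y_0\circ\mu=0$. The claim now yields $g(a)=y_0\in K'$. This contradicts (6). □

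*Remark* Assumption (A) of [5] offers two alternatives: each value contains a point minimizing all scalarizations at once (A1), or the values are compact (A2). Imposed on $F$, they have very different descriptive power. Under (A1), selecting the minimizing points gives a single-valued $K$-convex map with the same container, so Corollary 1 and Theorem 3 apply. Under (A2), every closed set occurs with $p=3$.

## 5 Application to Robust Matrix Inequalities

Let $\mathbb S^k_+$ be the cone of real positive semidefinite $k\times k$ matrices. If $f$ is $\mathbb S^k_+$-convex, we call $f(x)\succeq0$ a *reverse convex matrix inequality of order $k$*. A finite system of such inequalities is a single inclusion in a product cone. Theorem 3 therefore gives the following result.

**Corollary 2** *Every closed subset of $\mathbb R^n$ is the solution set of one reverse convex matrix inequality of order $n+1$. The carpet $\Sigma_n$ is not the solution set of any finite system of such inequalities of order at most $n$. This remains true if finitely many reverse convex second-order cone constraints of dimension at most $n+1$ are added.*

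One uncertain parameter removes the dependence on $n$.

**Theorem 4** [Robust solution sets] *For every closed set $B\subseteq\mathbb R^n$ there is a convex function $\phi:\mathbb R^n\times\mathbb R\to\mathbb R$ such that*

$$B=\{x: f(x,v)\succeq0\ \text{ for all }v\in\mathbb R\},\qquad f(x,v):=\begin{pmatrix}1&v\\ v&\phi(x,v)\end{pmatrix}.$$

*The map $f$ is jointly $\mathbb S^2_+$-convex, and $F(x):=\{f(x,v):v\in\mathbb R\}$ is admissible.*

*Proof* Write $\mathbb R^n\setminus B$ as a union of at most countably many open balls $U_i$, with centers $a_i$ and radii $r_i$. Put $s_i:=2+\|a_i\|+r_i$, and choose pairwise disjoint intervals $T_i=[t_i-s_i,t_i+s_i]$. For $t\in T_i$, let

$$h_t(x):=\frac{\|x-a_i\|-r_i}{1+\|a_i\|},$$

and let $h_t:=0$ for all other $t$. Each $h_t$ is convex, and $h_t(x)\le1+\|x\|$. So

$$\phi(x,v):=\sup_{t\in\mathbb R}\{2tv-t^2+h_t(x)\}=v^2+\sup_{t\in\mathbb R}\{h_t(x)-(t-v)^2\}$$

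is finite and convex. Note that $f(x,v)\succeq0$ if and only if $\phi(x,v)\ge v^2$.

If $x\in B$, then $\phi(x,v)-v^2\ge h_v(x)\ge0$ for all $v$.

If $x\in U_i$, take $v=t_i$. For $t\in T_i$, the term $h_t(x)-(t-t_i)^2$ is at most $h_{t_i}(x)<0$. For $t\notin T_i$, it is at most $1+\|x\|-s_i^2\le-1$. Hence $\phi(x,t_i)<t_i^2$.

Joint convexity of $f$ is clear, and it implies that $F$ is $\mathbb S^2_+$-convex. Finally, the quadratic form of $f(x,v)$ equals $1$ at $(1,0)$. At $(t,-1)$ it equals $t^2-2tv+\phi(x,v)\ge h_t(x)$. Both lower bounds are independent of $v$. The corresponding rank-one matrices generate $\mathbb S^2_+$, so every $\varphi_{\lambda\circ F}$ is finite. □

Taking $B=\Sigma_n$ gives an uncertain inequality of order $2$ for which every equivalent finite system of reverse convex matrix inequalities in $x$ contains a block of order at least $n+1$.

*Remark* Two restrictions in this lower bound are essential. Countably many scalar reverse convex inequalities describe every closed set. So do the lifted systems $s_j\ge x_j^2$, $\psi_B(x)\ge\sum_js_j$, which use auxiliary variables $s_1,\dots,s_n$.

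## 6 Conclusions

We have determined the containers $\{x:F(x)\subseteq K\}$ of admissible set-valued maps for every closed convex cone. For any nonpolyhedral cone they are all the closed sets, so the dual criterion of [5, Theorem 3] covers containment in an arbitrary closed set with multipliers from a three-dimensional cone.

Single-valued maps are much more rigid. To describe all closed subsets of $\mathbb R^n$ they need a cone of dimension at least $n+2$, and a symmetric cone serves exactly when $d(K)\ge n$. We have proved this last criterion only for symmetric cones. Whether the dimension of the set of normalized extreme rays of $K^+$ gives the threshold for every semialgebraic cone remains open.
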